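# Hitchhiking Makes Coevolution Exponentially Slow on Singleton Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Coevolutionary algorithms can change the strategies of several players at once, which on some potential games makes them exponentially faster than better response dynamics. We show that it can make them exponentially slower on one of the most tractable classes of games. We construct singleton congestion games with $I$ players, two strategies per player and increasing affine costs, in which every better response sequence has at most $2I^2$ steps. Yet, with overwhelming probability, the coevolutionary algorithm NCP-CoEA needs $2^{I^{\Omega(1)}}$ generations to sample even an approximate Nash equilibrium. This disproves the polynomial bound stated for singleton congestion games by Hevia Fajardo et al. (FOGA 2025). The lower bound holds for mutation probability $\chi/I$ with any constant $\chi>0$, and also applies to standard elitist algorithms, including the (1+1) EA. We complement it by proving that NCP-CoEA is efficient on symmetric singleton games with non-decreasing costs, and that an elitist algorithm with a stricter comparison of strategy profiles is efficient on all singleton congestion games.

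**Keywords:** coevolution, runtime analysis, congestion games, hitchhiking, lower bounds

## 1 Introduction

In an exact potential game [15], a single function records the gain from every unilateral deviation. Hevia Fajardo, Toutouh, Hemberg, O'Reilly and Lehre [9] observed that payoff evaluations suffice to compare the potential of any two strategy profiles, and built the Non-cartesian Potential CoEA (NCP-CoEA) on this comparison. They constructed games on which its simultaneous moves give an exponential speed-up over best response dynamics.

A basic question is whether this advantage comes at a price. Does coevolution remain efficient on natural games that better response solves quickly? Singleton congestion games are the standard test case, because all their better response sequences have polynomial length [10]. Theorem 4.4 of [9] states that NCP-CoEA solves every such game with $I$ players and $k$ resources in $O(I^4k^2)$ expected payoff evaluations.

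In this work we show that the answer is negative and that this theorem is false. The runtime can be $2^{I^{\Omega(1)}}$, which we call exponential, even with two strategies per player and increasing affine costs. One family of games defeats every parameter setting allowed by that theorem, a much wider range of mutation rates and population sizes, and other selection mechanisms.

The cause is *hitchhiking*: a harmful mutation spreads because it occurs together with a more valuable one. Each such accident is unlikely, but we show that its effect can be amplified. Repairing one accident can take many improving moves, each of which may cause further accidents at a smaller cost scale. We combine these amplifiers with delays of geometrically increasing lengths. Exponentially rare improvements at the largest scale then keep players at a small scale permanently out of equilibrium.

We also recover two polynomial guarantees. NCP-CoEA minimises the potential efficiently when all players have access to all resources and costs are non-decreasing. Moreover, comparing sorted lists of payoffs, rather than their sums, gives an elitist algorithm that solves every singleton congestion game in $O(I^3k^2)$ expected evaluations.

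Section 2 reviews earlier work, and Section 3 defines the games and algorithms. Section 4 proves the lower bound, Section 5 proves the upper bounds, and Section 6 lists the cases that remain open.

## 2 Related Work

**Congestion games.** Rosenthal [16] showed that congestion games have an exact potential. Finding a pure equilibrium is PLS-complete in general [5]. For singleton games, Ieong et al. [10] bounded the length of better response sequences by replacing costs with their ranks. The proof of [9, Theorem 4.4] applies this replacement to NCP-CoEA, and Example 3.2 shows why that step fails. Our result does not contradict the general level-based bound of [9].

**Runtime of evolutionary algorithms.** Runtime analysis of competitive coevolution began with Lehre [11]. The closest lower bounds come from single-objective optimisation. Doerr, Jansen and Klein [2] designed a function on which one-bit mutation is efficient while standard bit mutation needs weakly exponential time. Doerr et al. [3] constructed monotone functions that are hard for the (1+1) EA when the mutation constant is large. Lengler and Zou [12] obtained superpolynomial bounds on monotone functions for every mutation constant, using sufficiently large populations. Doerr, Sudholt and Witt [4] studied interference between the parts of a separable function. In contrast to the functions in [2, 3, 12], our potential is quadratic and belongs to a classical load balancing problem.

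Several of our ingredients are known. Hitchhiking [13] and the reduction of a population to a sequence of fixations [14] come from population genetics. Our delays use a biased walk on a plateau, as do the matching instances of Sasaki and Hajek [17] and Giel and Wegener [7]. Our amplifiers use a moving boundary between two constant blocks, as in the one-dimensional Ising model [6]. The cascade built from these ingredients, and its analysis, are the contribution of this paper.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm.

**Singleton congestion games.** There are $I\ge2$ players and $k$ resources. Player $i$ chooses one resource from its strategy set $S_i$. If $\ell_r$ players choose resource $r$, each pays $c_r(\ell_r)$, and its payoff $u_i$ is minus this cost. The game is *symmetric* if every $S_i$ contains all resources. A player is *dissatisfied* if it can strictly lower its cost by deviating alone. A Nash equilibrium is a profile without dissatisfied players. A unilateral move changes the mover's cost and Rosenthal's potential
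$$\Phi(\sigma)=\sum_r\sum_{\ell=1}^{\ell_r}c_r(\ell)$$
by the same amount.

The relation of [9] is defined as follows. Transform $\sigma=\sigma^0$ into $\sigma'=\sigma^d$ by changing, one at a time, the players $i_1<\dots<i_d$ on which they differ. Then $\sigma\triangleright\sigma'$ means
$$\sum_{j=1}^d u_{i_j}(\sigma^{j-1})>\sum_{j=1}^d u_{i_j}(\sigma^{j}).\tag{1}$$
By telescoping, this is equivalent to $\Phi(\sigma)<\Phi(\sigma')$.

Let the *rank potential* $\Phi'$ be Rosenthal's potential after each cost is replaced by its rank among the distinct attainable costs.

**Lemma 3.1 ([10]).** *Every better response lowers $\Phi'$ by at least one, and $0\le\Phi'\le I^2k$. With two strategies per player, $\Phi'\le2I^2$.*

*Proof.* Ranks preserve comparisons between two costs. The potential is a sum of $I$ ranks, and at most $\sum_i|S_i|$ costs are attainable. □

Ranks do not preserve comparisons between sums.

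**Example 3.2.** Three players each have two private resources, with costs $(1,10)$, $(11,12)$ and $(13,14)$. Changing their costs from $(10,11,13)$ to $(1,12,14)$ lowers $\Phi$ by $7$ and raises $\Phi'$ by $1$.

**Algorithms.** We consider the following scheme, with population size $\lambda\ge2$ and a fixed non-empty set $M\subseteq[\lambda]$.

**Algorithm 1** (Ranking-based scheme)

1. Start with $\lambda$ profiles, each uniformly distributed.
2. In each generation, draw a map $\pi:[\lambda]\to[\lambda]$ whose distribution depends only on the $\triangleright$-comparisons within the population.
3. Put a copy of individual $\pi(j)$ in position $j$ of the next population, and mutate it if $j\in M$.

NCP-CoEA has $M=[\lambda]$. For each position it independently samples two individuals uniformly with replacement. It selects the first if it beats the second under $\triangleright$, and the second otherwise. Its mutation resamples each player's strategy uniformly with probability $\chi/I$. With two strategies per player, we describe mutation as switching each player independently with probability $p$, so here $p=\chi/(2I)$.

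The scheme also contains the (1+1) EA, where the population consists of parent and offspring and ties favour the offspring. It likewise contains the $(\mu+\nu)$ EA, with $\lambda=\mu+\nu$. This algorithm keeps the best $\mu$ individuals, breaking ties uniformly, and mutates $\nu$ independently and uniformly chosen copies of them.

### 3.1 Analytical Tools

Besides additive drift [8] and Chernoff–Hoeffding bounds, we use two facts. The first is the level-based theorem [1], specialised to NCP-CoEA as in [9, Theorem 4.2].

**Theorem 3.3.** *Partition the profiles into $J$ levels such that higher levels have strictly smaller potential. Suppose mutation leaves a profile unchanged with probability at least $2/3$, and moves any profile below the top level to a higher level with probability at least $h$. There is a constant $C$ such that, for $\lambda\ge C\ln(2J/h)$, NCP-CoEA samples the top level within $O(JI(\lambda\ln\lambda+1/h))$ expected payoff evaluations.*

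**Lemma 3.4.** *Consider a finite sequence of events whose probabilities, conditional on the past, are $\rho_s$. The probability that $\sum_s\rho_s\ge Q$ and fewer than $j$ of the events occur is at most $2^j\exp(-Q/2)$.*

*Proof.* If $K_t$ counts the occurrences up to time $t$, then $2^{-K_t}\exp(\sum_{s\le t}\rho_s/2)$ is a supermartingale. Apply Markov's inequality. □

## 4 Runtime Analysis

Our main result is the following.

**Theorem 4.1.** *There is a constant $\varepsilon>0$ such that, for every sufficiently large $I$, there is an $I$-player singleton congestion game* Cascade *with the following properties. Each player has two strategies. The costs are $c_r(\ell)=\alpha_r\ell+\beta_r$, with integers $\alpha_r>0$ and $\beta_r\ge0$ of polynomial bit length. Let $I^{-1-\varepsilon}\le p\le I^{-1+\varepsilon}$, and run any of*

- *NCP-CoEA with $30\ln I\le\lambda\le I^\varepsilon$,*
- *the (1+1) EA,*
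- *the $(\mu+\nu)$ EA with $\mu+\nu\le I^\varepsilon$.*

*With probability $1-\exp(-\Omega(I^{1/100}))$, every individual of the first $2^{I^\varepsilon}$ generations contains a player who can lower its cost by one fifth by deviating alone.*

This covers all parameters allowed in [9, Theorem 4.4]. By Lemma 3.1, every better response sequence in the same game has at most $2I^2$ steps. The potential is thus a quadratic pseudo-Boolean function on which every strictly improving one-bit search is short, while the (1+1) EA needs exponential time to sample any local optimum.

The proof uses two kinds of components. A *battery* of length $m$ can be charged by one hitchhiker, and releases an improving move after a delay roughly proportional to $2^m$. A *slide* turns one hitchhiker into a long run of improving moves. Batteries of length $m+1$ set off slides, which recharge batteries of length $m$. The longest batteries start with enough charge to run for exponential time.

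**Notation.** Put $w=\lfloor I^{1/100}\rfloor$ and $z=\lceil I^{4\varepsilon}\rceil$. We write $f\lesssim g$, or $g\gtrsim f$, if $f\le z^Cg$ for all large $I$, where the constant $C$ does not depend on $\varepsilon$. Only finitely many such constants occur. We choose $\varepsilon$ so small that $z^C\le w^{1/10}$ for all of them, and then take $I$ large.

### 4.1 The Cascade Game

A *unit* has bundles of players $1,\dots,n$ and its own resources $1,\dots,n+1$. Bundle $i$ has $2h_i$ players, each choosing between resources $i$ and $i+1$. If $h_i+a_i$ of them choose $i+1$, then $a=(a_1,\dots,a_n)$ is the *state* of the unit. Each unit has a non-negative integer *energy* $V(a)$.

A **battery** of length $m$ has $m$ bundles with $h_i=1$, so $a\in\{-1,0,1\}^m$. Its energy is
$$V(a)=a_1(a_1-1)+\sum_{i=2}^m(a_i-a_{i-1})^2+(1-a_m)^2.$$
It is *full* in state $0^m$, *empty* in state $1^m$, and *critical* in state $01^{m-1}$. These states have energies $1$, $0$ and $1$.

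A **slide** has $L=w^{10}$ bundles. The first ten are *wide*, with $h_i=w^{80}$. The others are *narrow*, with $h_i=w^{10}$. Put
$$d_1=a_1(a_1-1),\qquad d_i=(a_i-a_{i-1})^2\quad(2\le i\le L),\qquad d_{L+1}=a_L(a_L-1).$$
Its energy is $V(a)=\sum_{i=1}^{L+1}I^{2(L+1-i)}d_i$. Since $0\le d_i<I^2$, this orders the vectors $(d_1,\dots,d_{L+1})$ lexicographically. The slide is *at rest* in the states $0^L$ and $1^L$, which have energy zero.

**Definition 4.2.** Cascade has layers $m=1,\dots,2z$. Layer $m$ contains $w^{99}$ batteries of length $m$ and $w^{19}$ slides. We number the units layer by layer, with batteries before slides within each layer, and call later units *heavier*. Up to an additive constant, the potential is
$$\Phi=\sum_j I^{(2L+2)j}\,V_j,\tag{2}$$
where $V_j$ is the energy of unit $j$. The units contain $N\lesssim I/w$ players. Each of the remaining $I-N$ players chooses between two private resources with cost $c(\ell)=\ell$.

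All energies are below $I^{2L+2}$, so the heaviest unit whose energy changes determines the sign of a change in $\Phi$. The $I-N$ additional players never affect selection, and we ignore them from now on.

We check that affine costs realise (2). The $i$-th summand of a unit's energy is a strictly convex quadratic $f_i$, with integer coefficients, in the load of resource $i$. Give this resource the cost $f_i(\ell)-f_i(\ell-1)+C$. Here $C$ is common to the unit and makes all coefficients non-negative. The unit's potential is then $V$ plus a constant. Finally, multiply its costs by its weight in (2).

For batteries we take $C=5$. Before scaling, the first resource then costs $2\ell+3$ and all others cost $2\ell$. In a critical battery, the player on the first resource can therefore lower its cost from $5$ to $4$. It suffices to show that every individual contains a critical battery.

**Lemma 4.3.** *Suppose a slide is not at rest, and $d_i$ is its first positive term. Then $i\le L$, and bundle $i$ contains at least $h_i$ dissatisfied players.*

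*Proof.* If $d_1=\dots=d_L=0$, the slide is at rest. Otherwise, move $a_i$ one step towards $\{0,1\}$ if $i=1$, and towards $a_{i-1}\in\{0,1\}$ if $i>1$. At least $h_i$ players can make this move. It lowers $d_i$ and preserves the earlier terms. □

### 4.2 From Populations to Single Profiles

Call a population *uniform* if all its individuals are equal. Let $X_0,X_1,\dots$ be the common profiles in the successive uniform generations. A *step* is the transition from $X_t$ to $X_{t+1}$, and it takes at least one generation. Time will refer to the index $t$ of this Markov chain.

The proof applies to any instance of Algorithm 1 with $\lambda\le z$ that satisfies the following assumptions for some $\tau\le z$.

**Assumption 1.** *Without mutation, any population becomes uniform within $\tau$ generations with probability at least $1/2$.*

**Assumption 2.** *Place one mutant at a uniformly random position of $M$ in an otherwise uniform population. Let $\varphi_+$ and $\varphi_0$ be its takeover probabilities, without further mutation, when it is better and when it is tied. Then $\varphi_+\ge\varphi_0\ge1/\tau$.*

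**Assumption 3.** *On* Cascade, $\Pr[\Phi(X_{t+1})>\Phi(X_t)\mid X_t]\le I^{-2}$.

A block of $\tau$ generations contains a mutation with probability at most $\lambda\tau Np\lesssim1/w$. Under Assumption 1, it therefore ends in a uniform population with probability at least $1/3$, whatever happened before.

**Lemma 4.4.** *The algorithms in Theorem 4.1 satisfy Assumptions 1–3.*

*Proof.* Consider NCP-CoEA without mutation. If the worst individuals form a fraction $y<1$, their expected next fraction is $y^2$. Their number thus has drift at most $-1/2$, so they disappear or take over within $2\lambda$ expected generations. All individuals are therefore tied within $2\lambda^2$ expected generations. After that, any two ancestral lines merge with probability $1/\lambda$ per generation. This gives Assumption 1 with $\tau=O(\lambda^2)$. The frequency of a tied mutant is a martingale, and that of a better mutant is a submartingale. Hence $\varphi_+\ge\varphi_0=1/\lambda$.

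For Assumption 3, suppose at least half the population has potential at most $\Phi(X_t)$. Each offspring independently has this property with probability at least $\frac34(1-Np)\ge0.74$. By Hoeffding's inequality, fewer than half do with probability at most $\exp(-\lambda/10)\le I^{-3}$. A step has expected length at most $3\tau$, so the total probability is at most $3\tau I^{-3}\le I^{-2}$.

The elitist algorithms satisfy Assumption 3 and have $\varphi_+=1$. The (1+1) EA has $\tau=\varphi_0=1$. In the $(\mu+\nu)$ EA without mutation, the number of best survivors never falls, and while below $\mu$ it grows with probability at least $1/\mu$. Once all individuals are tied, the lines of two survivors merge with probability at least $1/\lambda^2$ per generation. Thus $\tau=O(\lambda^3)$ suffices, and $\varphi_0=1/\lambda$ by symmetry. □

Write $x\oplus F$ for the profile obtained from $x$ by switching the players in $F$. Put $r_+=|M|p\varphi_+$ and $r_0=|M|p\varphi_0$, so that
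$$1/I\lesssim r_0\le r_+\lesssim1/I.$$
For a player $e$, let $r_e(x)$ be $r_+$, $r_0$ or $0$ according as switching $e$ lowers, preserves or raises $\Phi$. This depends only on the unit of $e$. Let $D$ be the set of players mutated in at least one individual during a step.

**Lemma 4.5.** *Let $q=14\lambda\tau p\lesssim1/I$. Conditional on $X_t=x$:*

*(a) For every set $F$ of $f$ players, $\mathrm E[2^{|D|}\mathbf 1_{F\subseteq D}]\le2f!(4q)^f$. Moreover, $\mathrm E[2^{|D|}]-1\lesssim1/w$.*

*(b) If $1\le|F|\le2$ and $\Phi(x\oplus F)\le\Phi(x)$, then $\Pr[X_{t+1}=x\oplus F]\gtrsim I^{-|F|}$.*

*(c) For every player $e$, $\bigl|\Pr[D=\{e\},\,X_{t+1}=x\oplus\{e\}]-r_e(x)\bigr|\lesssim1/(wI)$.*

*Part (a) also holds for the initial phase before $X_0$.*

*Proof.* (a) Let $f\ge1$, and divide the generations into blocks of length $\tau$. For each player of $F$, designate a generation and a position at which it mutates. At most $(\lambda\tau b)^f$ designations have last block $b$, and each occurs with probability $p^f$. At least $b-f$ earlier blocks contain no designated mutation, and none of them may end the step. Hence
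$$\Pr[F\subseteq D]\le(\lambda\tau p)^f\sum_{b\ge1}b^f(2/3)^{b-f}\le f!\,q^f,$$
where we used $\sum_b b^f(2/3)^b\le f!\,3^{f+1}$. Summing over the supersets of $F$ gives
$$\mathrm E[2^{|D|}\mathbf 1_{F\subseteq D}]\le2^f\sum_{g\ge0}\frac{N^g}{g!}(f+g)!\,q^{f+g}=\frac{f!(2q)^f}{(1-Nq)^{f+1}}.$$
This also holds for $f=0$. Both claims follow from $Nq\lesssim1/w$. The argument works from any starting population.

(b, c) With probability $|M|p^{|F|}(1-O(\lambda Np))$, the only mutation in the first generation switches exactly $F$ in one individual. The process then agrees with the mutation-free process until it is uniform, except with probability at most $2\tau\lambda Np\lesssim1/w$. Assumption 2 gives (b).

Any other way to obtain $D=\{e\}$ requires two mutations of $e$ in the first generation, which has probability at most $\lambda^2p^2$. This gives (c) for improving and neutral switches. For worsening switches, use Assumption 3. □

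### 4.3 A Single Battery

Batteries influence one another through the population. We handle this by allowing an adversary to perturb their transition probabilities.

Fix a sufficiently large absolute constant $C_0$. A distribution of the set $F$ of switched players in a battery with current profile $x$ is *admissible* if
$$\bigl|\Pr[F=\{e\}]-r_e(x)\bigr|\le\frac{z^{C_0}}{wI},\qquad \Pr[F=F']\le\Bigl(\frac{z^{C_0}}I\Bigr)^{|F'|}\tag{3}$$
for all its players $e$ and all sets $F'$ with $|F'|\ge2$. An *admissible process* uses an admissible distribution in every step, possibly depending on the history. It switches some player with probability $\lesssim1/I$, and two or more with probability $\lesssim1/I^2$. The *ideal process* switches only single players, with probabilities exactly $r_e(x)$.

**Lemma 4.6.** *There are integers $H,\kappa$ with $I\le H\lesssim I$ and $1\le\kappa\lesssim1$ such that the following holds. Put $m_0=\lceil\log(10^4\kappa)\rceil$. For $m_0\le m\le2z$, every admissible process on a battery of length $m$ satisfies:*

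*(a) From any state, it is full or empty at some time within $H$ steps with probability at least $1-4^{-z}$.*

*(b) From any non-empty state, it is full within $H$ steps, and before being empty, with probability $\gtrsim1$.*

*(c) From full, it becomes empty within $t$ steps with probability at most $9\kappa(1+t/H)2^{-m}$.*

*(d) From full, it becomes critical within $2H$ steps with probability $\gtrsim2^{-m}$.*

*(e) From critical, it is critical at any given time $t\le100H$ with probability $\gtrsim2^{-m}$.*

The idea is that the boundary in $0^{m-i}1^i$ performs a walk with bias $2:1$ towards the full state. All other states must be controlled too, because a population of logarithmic size makes many errors in exponential time.

*Proof.* Set $a_0=0$ and $a_{m+1}=1$. An *outward move* changes $a_i$ from $0$ to a given $v\in\{-1,1\}$. Exactly one player can make it, and it changes the energy by
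$$2-2v(a_{i-1}+a_{i+1})-v\mathbf 1_{i=1}.\tag{4}$$
The reverse move *clears* site $i$, and two players can make it. Call a non-zero site *clearable* if clearing it does not raise the energy. By (4):

- A non-zero site $i$ is clearable if $a_{i+1}\ne a_i$, or if $i>1$ and $a_{i-1}\ne a_i$. Hence every state other than full and empty has a clearable site.
- Clearing is strictly improving if both neighbours are zero.
- An outward move is neutral only if $i>1$ and the two neighbours have values $v$ and $0$.

**(a)** Define
$$\Gamma=2V+\sum_{i=1}^{m-1}|a_i|+\tfrac34|a_m|,\qquad\text{so that }0\le\Gamma\lesssim1.$$
Every improving move lowers $\Gamma$, and an improving clearing lowers it by at least $11/4$.

Consider the ideal process in a state that is neither full nor empty. Charge each neutral outward move to the neighbour $j$ with value $v$. If $j\le m$, this site is clearable. If it is charged twice, clearing it is improving. Thus a clearable site, together with its charges, contributes at most $-r_0$ to the drift of $\Gamma$ if $j<m$, and at most $-r_0/2$ if $j=m$. A charge to $m+1$ contributes $3r_0/4$ and requires $a_m=0$. The total drift is therefore at most $-r_0/4$.

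The perturbations in (3) change the drift by $\lesssim1/(wI)$, so it remains at most $-r_0/5$. By additive drift, the expected time to reach full or empty is $\lesssim I$ from every state. Markov's inequality, applied $2z$ times in succession, gives (a) for a suitable $H$.

**(b)** With probability at least $1/2$, the process reaches full or empty within $H$ steps and never switches two players at once. In that case, before being empty, it visits the full state or a state with one zero and $m-1$ ones.

In the latter states, $\Gamma\le\Gamma(1^m)+13/4$. With probability $\gtrsim1$, the next six changes, or all changes until the battery is full, clear clearable sites. The battery is then full or has $\Gamma\le\Gamma(1^m)-1$. Stopped at full or empty, $\Gamma$ is a non-negative supermartingale. So from there the battery is full before being empty with probability at least $1/\Gamma(1^m)\ge1/m$. By (a), imposing the time limit loses only $4^{-z}$, which is smaller than any fixed power of $1/z$.

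**(c)** We may make the empty state absorbing. This is admissible because all single switches there are worsening. Let $\overline P(a,a')$ be the largest admissible probability of a transition from $a$ to $a'$, and put
$$\omega(a)=2^{-\sum_{i=1}^m|a_i|}\,\kappa^{-V(a)}.$$
We claim that, for a suitable $\kappa$,
$$\sum_a\omega(a)\overline P(a,a')\le(1+1/H)\,\omega(a')\qquad\text{for all }a'.\tag{5}$$

Neutral ideal moves satisfy detailed balance with respect to $\omega$. Their inflow into $a'$ therefore cancels the amount by which they reduce the term $a=a'$. Relative to $\omega(a')$, the remaining contributions are as follows.

- Improving ideal moves come from states of weight at most $2\omega(a')/\kappa$. They contribute $\lesssim1/(\kappa I)$.
- By (4), one switch changes $\omega$ by a factor of at most $2\kappa^6$. Perturbations of transitions over $\ell_1$-distance at most one thus contribute $\lesssim\kappa^6/(wI)$.
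- At most $(2m)^f$ states lie at distance $f\ge2$, and each moves to $a'$ with probability at most $2(2mz^{C_0}/I)^f$. Their weight ratios are at most $(2\kappa^6)^f$, so together they contribute $\lesssim\kappa^{12}/I^2$.

Taking $\kappa$ to be a sufficiently large fixed power of $z$ proves (5).

By induction, the probability of state $a$ at time $t$ is at most $(1+1/H)^t\omega(a)/\omega(0^m)$. Hence the battery empties within $2H$ steps with probability at most $8\kappa2^{-m}$. By (a), except with total probability $8\kappa2^{-m}+4^{-z}\le9\kappa2^{-m}$, it is instead full again at a time in $[H,2H]$. Repeating this argument $\lceil t/H\rceil$ times proves (c).

**(d)** Let $v_i=0^{m-i}1^i$. By (4), the ideal process started at some $v_i$ is a birth–death chain on $v_0,\dots,v_m$. Let $Q_*$ be its transition matrix restricted to $v_0,\dots,v_{m-1}$. This matrix has upward entries $r_0$ and downward entries $2r_0$, so it is reversible with respect to the weights $2^{-i}$.

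Obtain $Q$ from $Q_*$ by multiplying the off-diagonal entries by $1-\gamma$ and subtracting $\gamma/I$ from the diagonal. For a suitable $\gamma\lesssim1/w$, every admissible process has transition probabilities at least those of $Q$. The matrix $Q$ is reversible with the same weights. For $t\le100H$, corresponding rows of $Q^t$ and $Q_*^t$ differ by $\lesssim1/w$ in $\ell_1$-norm.

By (b), the ideal process goes from $v_{m-1}$ to $v_0$ within $H$ steps with probability $\gtrsim1$. It then stays there for $\gtrsim I$ steps with probability at least $1/2$. Averaging over time gives some $t\le2H$ with $Q_*^t(v_{m-1},v_0)\gtrsim1$. Therefore
$$Q^t(v_0,v_{m-1})=2^{1-m}Q^t(v_{m-1},v_0)\gtrsim2^{-m}.$$

**(e)** By (b), (c) and $m\ge m_0$, the ideal process started at $v_{m-1}$ avoids the empty state for $100H$ steps with probability $\gtrsim1$. Thus $\sum_iQ^t(v_{m-1},v_i)\gtrsim1$ for $t\le100H$. Reversibility and Cauchy–Schwarz give
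$$Q^{2t}(v_{m-1},v_{m-1})=2^{1-m}\sum_i2^iQ^t(v_{m-1},v_i)^2\ge2^{-m}\Bigl(\sum_iQ^t(v_{m-1},v_i)\Bigr)^2\gtrsim2^{-m}.$$
For odd times, use $Q(v_{m-1},v_{m-1})\ge1/2$. □

### 4.4 Many Batteries

We next show that guarantees against the adversary can be combined as though the batteries were independent.

**Lemma 4.7.** *Fix a layer and a finite time horizon. For each battery in the layer, specify a stopping time at which it may start, and a success event that implies starting. Both are determined by its own trajectory up to the horizon. Suppose that in every admissible process the probability of success, conditional on the history at the start, is at least some $\eta\gtrsim1$. Then, in the chain $(X_t)$,*
$$\Pr[\text{at least }w^6\text{ batteries start and fewer than }w^5\text{ succeed}]\le\exp(-w).$$

*Proof.* Put $Y_b=1$ if battery $b$ does not start, and $Y_b=2^{-\mathbf 1_{\text{success}}}/(1-\eta/2)$ otherwise. Any two possible values of $Y_b$ differ by a factor of at most $2$. For a partial trajectory of $b$, let $g_b$ be the maximum expectation of $Y_b$ over admissible continuations, defined by backward induction. Initially $g_b\le1$, and no admissible step increases $g_b$ in expectation.

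We claim that $\prod_bg_b$ is a supermartingale in the actual chain. Condition on the past. Let $g_b'$ be the value after the next step, and let $g_b^\circ$ be that value if battery $b$ stays unchanged. Put $Z_b=\prod_{c<b}g_c'/g_c^\circ$. Telescoping gives
$$\mathrm E\Bigl[\prod_bg_b'\Bigr]=\prod_b\frac{\mathrm E[Z_bg_b']}{\mathrm E[Z_b]}.$$
It suffices to show that the transition of $b$ is admissible under the probability measure with density $Z_b/\mathrm E[Z_b]$.

We have $2^{-|D|}\le Z_b\le2^{|D|}$, so Lemma 4.5(a) gives $|\mathrm E[Z_b]-1|\lesssim1/w$. As a battery has at most $4z$ players, it also gives the second condition in (3).

For the first condition, fix a player $e$ of $b$. On the event $D=\{e\}$ we have $Z_b=1$, and Lemma 4.5(c) applies. Outcomes in which $D$ contains $e$ and another player have total weight $\lesssim N/I^2\lesssim1/(wI)$. Thus (3) holds for a sufficiently large $C_0$, which depends only on the constants in Lemma 4.5.

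It follows that $\mathrm E[\prod_bY_b]\le1$. On the event in the statement, $\prod_bY_b\ge(1-\eta/2)^{-w^6}2^{-w^5}\ge\exp(w)$. Markov's inequality completes the proof. □

For $m_0\le m\le2z$, put $W_m=20H\,2^{m-m_0}$ and define two events.

- $A_m(t)$: at least $w^6$ batteries of layer $m$ are each non-empty at some time in $[\max(0,t-3W_m),\,t]$.
- $B_m(t)$: at least $w^5$ batteries of layer $m$ are each critical at $I/w$ or more times in $[t,t+W_m)$.

**Lemma 4.8.** $\Pr[A_m(t)\text{ and not }B_m(t)]\le\exp(-w)$.

*Proof.* Start a battery when it is first non-empty in the interval defining $A_m(t)$. By Lemma 4.6(b), it reaches the full state by time $t+H$ with probability $\gtrsim1$. Condition on the history at that moment. By Lemma 4.6(c), it then stays non-empty until time $t+W_m$ with probability at least $0.9$.

Choose $2^{m-m_0}$ disjoint blocks of $3H$ steps inside $[t+H,t+W_m-H]$. By Lemma 4.6(b, d), a battery that is non-empty at the beginning of a block becomes critical in it with probability at least some $\rho\gtrsim2^{-m}$. Let $y$ be the probability of being critical in at least one block. Summing over the first such block gives
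$$y\ge2^{m-m_0}\rho\,(0.9-y).$$
Since $2^{m_0}\lesssim1$, it follows that $y\gtrsim1$. A critical battery stays unchanged for $\lceil I/w\rceil$ steps with probability at least $1/2$. Now apply Lemma 4.7. □

### 4.5 Recharging by Hitchhiking

Fix $m$ with $m_0\le m<2z$. Let $n_s$ be the number of dissatisfied players of $X_s$ in the slides of layer $m$ and in all higher layers. Let $C_m(t)$ be the event
$$\sum_{t\le s<t+3W_m}n_s\ge Iw^8.$$
On its own, $B_{m+1}(t)$ guarantees a sum of only $Iw^4$. The slides provide the amplification.

**Lemma 4.9.** $\Pr[B_{m+1}(t)\text{ and not }C_m(t)]\le2\exp(-w)$.

*Proof.* Call a time *quiet* if all slides of layer $m$ are at rest. A *launch* is a step from a quiet time after which exactly one of these slides is not at rest, and is in state $10^{L-1}$ or $01^{L-1}$. The launch is *good* if the running sum of $n_s$, counted from just after the launch, reaches $Iw^8$ before this slide returns to rest. By Lemma 4.3, $n_s\ge w^{10}$ at all non-quiet times. A good launch therefore reaches its sum within $\lceil I/w^2\rceil$ steps.

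*There are many launches.* Suppose $B_{m+1}(t)$ holds and $C_m(t)$ fails. Then fewer than $I/w^2$ times in $[t,t+2W_m)$ are non-quiet. Each critical battery has a dissatisfied player, so the sum of $n_s$ over the quiet times in this interval is at least $Iw^4/2$.

At a quiet time, pair any of the $n_s$ dissatisfied players with any of the at least $w^{99}$ players whose switch would launch a slide. The first player is in a heavier unit, so switching both lowers $\Phi$. By Lemma 4.5(b), a launch has conditional probability $\gtrsim n_s/(wI)$. These probabilities sum to $\gtrsim w^3$. By Lemma 3.4, the event in the statement occurs together with fewer than $w^2$ launches in this interval with probability at most $\exp(-w)$.

We show below that each launch is good with conditional probability $\gtrsim1$. Its outcome is decided before the next launch. Hence $w^2$ launches occur with none of them good with probability at most $\exp(-w)$. A good launch in the interval implies $C_m(t)$, so this will prove the lemma.

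*Passing the wide bundles.* Consider a launch into $10^{L-1}$. The other case is identical with $0$ and $1$ exchanged. An *advance* changes the state $1^j0^{L-j}$ into $1^{j+1}0^{L-j-1}$.

For $j<10$, an advance has probability $\gtrsim w^{80}/I$ by Lemma 4.5(b). Any change of the slide has probability $\lesssim w^{80}/I$ by Lemma 4.5(a). So with probability $\gtrsim1$, the first nine changes of state are advances.

*Passing along the narrow bundles.* Now consider a step from $1^j0^{L-j}$ with $10\le j<L$. A change of state other than an advance falls into one of three cases.

1. The potential increases. This has probability at most $I^{-2}$.

2. A heavier unit $U$ loses energy. Let it have $n_U$ dissatisfied players. If $U$ is a battery, then $D$ contains one of its dissatisfied players or two of its players.

   If $U$ is a slide, it is not at rest. If its first positive term has index at most ten, then by Lemma 4.3 it has $O(n_U)$ players, and $D$ contains one of them. Otherwise $d_1,\dots,d_{10}$ must stay zero, so all of $a_1,\dots,a_{10}$ change or none does. Then $D$ meets all ten wide bundles of $U$, or contains one of its at most $2w^{20}\le2w^{10}n_U$ narrow players.

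   Since $D$ must also meet the launched slide, Lemma 4.5(a) bounds the probability of this case, summed over $U$, by
   $$\lesssim w^{-20}\Bigl(\frac{w^{10}n_s}{I}+\frac N{I^2}+Nw^{-200}\Bigr)\lesssim\frac{n_s}{w^{10}I}.$$

3. Neither of the above holds. Then the energy of the launched slide does not increase, so $d_1,\dots,d_j$ stay zero. Either all its wide bundles change, or $a_1,\dots,a_j$ are unchanged. In the latter case, the only single switch that does not raise the energy is an advance, so two narrow players must have switched. This case has probability $\lesssim w^{-200}+w^{40}/I^2$.

Follow the slide until a change other than an advance occurs, or $j=L$, or the running sum reaches $Iw^8$. The steps taken have $\sum n_s<Iw^8$, so there are at most $I/w^2$ of them. The three cases have total probability $\lesssim w^{-2}$. The expected number of advances is $\lesssim(I/w^2)(w^{10}/I)=w^8$, so $j$ reaches $L=w^{10}$ with probability $\lesssim w^{-2}$. With probability at least $1/2$, the running sum therefore reaches $Iw^8$ first, and the launch is good. □

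**Lemma 4.10.** $\Pr[C_m(t)\text{ and not }A_m(t+3W_m)]\le\exp(-w)$.

*Proof.* Count the batteries of layer $m$ that have been non-empty at some time since $t$. While this count is below $w^6$, at least $w^{99}/2$ batteries are uncounted and empty. Switching a player in one of them, together with any of the $n_s$ dissatisfied players, lowers $\Phi$ and increases the count. By Lemma 4.5(b), the count increases with conditional probability $\gtrsim n_s/(wI)$. On the event in the statement, these probabilities sum to $\gtrsim w^7$, while there are fewer than $w^6$ increases. Apply Lemma 3.4. □

### 4.6 Exponential Runtime

*Proof of Theorem 4.1.* A uniformly random battery is non-empty with probability at least $3/4$. In layer $m_0$, it is critical with probability $2\cdot4^{-m_0}\gtrsim1$. By Chernoff bounds, except with probability $\exp(-w)$, every initial individual has at least $2w^6$ non-empty batteries in each layer and at least $2w^6$ critical batteries in layer $m_0$.

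Put $T=3W_{2z}$, so that $2^z\le T\lesssim4^zI$. By Lemma 4.5(a), the initial phase and each step have $|D|<w^5$, except with probability $\exp(-w)$ each. Exclude all these failures up to time $T$. Also exclude the events bounded in Lemmas 4.8–4.10, for all relevant $m$ and all $t\le T$.

Then $X_0$, and every individual before it, has at least $w^6$ non-empty batteries in each layer and at least $w^6$ critical batteries in layer $m_0$. In particular, $A_m(t)$ holds whenever $t\le3W_m$. For $m=2z$, this covers all $t\le T$. For smaller $m\ge m_0$ and $3W_m<t\le T$, we have
$$A_{m+1}(t-3W_m)\ \Rightarrow\ B_{m+1}(t-3W_m)\ \Rightarrow\ C_m(t-3W_m)\ \Rightarrow\ A_m(t).$$
Downward induction on $m$ gives $A_{m_0}(t)$ for every $t\le T$.

For each $t\le T$, apply Lemma 4.7 once more to layer $m_0$. A started battery now succeeds if it is critical at time $t$.

- If $t<3H$, start the batteries that are critical at time $0$.
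- If $t\ge3H$, start each battery when it is first non-empty in the interval defining $A_{m_0}(t-3H)$. This interval lies in $[t-63H,t-3H]$.

At least $w^6$ batteries start in either case. Since $2^{-m_0}\gtrsim1$, Lemma 4.6(b, d, e) gives success probability $\gtrsim1$. Excluding another event of probability $\exp(-w)$ for each $t$, every $X_t$ with $t\le T$ has at least $w^5$ critical batteries.

Every individual in the step following $X_t$ differs from $X_t$ only within $D$, and $|D|<w^5$. So it too contains a critical battery. The total excluded probability is $O(zT)\exp(-w)\le\exp(-w/2)$. Finally, $T$ steps take at least $T\ge2^{I^\varepsilon}$ generations. □

## 5 Polynomial Runtime Guarantees

### 5.1 Symmetric Games with Non-decreasing Costs

Cascade gives different players different strategy sets, as the definitions in [9, 10] allow. For non-decreasing costs, this is necessary.

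**Theorem 5.1.** *Consider a symmetric singleton congestion game with non-decreasing costs. Let $0<\chi\le1/3$ be constant, and let $\lambda=\lceil C\ln(Ik)\rceil$ for a sufficiently large constant $C$. NCP-CoEA samples a minimiser of $\Phi$, and hence a Nash equilibrium, within $O(I^4k^2\log I)$ expected payoff evaluations.*

The idea is to use geometrically spaced levels, of which only polynomially many are non-empty.

*Proof.* Let $O$ consist of $I$ cheapest pairs $(r,\ell)\in[k]\times[I]$, chosen to form an initial segment for each resource. Let $\theta$ be their largest cost. For a profile $\sigma$, put $U=\{(r,\ell):\ell\le\ell_r\}$. Since $|U|=|O|$,
$$\Delta(\sigma):=\Phi(\sigma)-\min\Phi=\sum_{(r,\ell)\in U\triangle O}|c_r(\ell)-\theta|.$$
This sum has at most $2I$ terms, taken from at most $Ik$ values. All positive gaps therefore lie in at most $Ik$ intervals of the form $[d,2Id]$.

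Suppose $\Delta>0$. The largest cost in $U\setminus O$ exceeds the smallest cost in $O\setminus U$ by at least $\Delta/I$. By monotonicity, these costs are $c_r(\ell_r)$ and $c_{r'}(\ell_{r'}+1)$ for some $r\ne r'$. Moving one player from $r$ to $r'$ thus multiplies the gap by at most $\beta=1-1/I$. Mutation makes exactly this move with probability $\Omega(1/(Ik))$.

Take as levels the non-empty sets $\{\sigma:\beta^{j+1}<\Delta(\sigma)\le\beta^j\}$ for $j\in\mathbb Z$, followed by the minimisers. There are $O(I^2k\log I)$ levels, and the move above reaches a higher one. Apply Theorem 3.3. □

### 5.2 A Relation That Excludes Harmful Hitchhiking

In (1), one large gain can pay for several small losses. The following relation uses the same payoff evaluations and prevents this.

**Definition 5.2.** With the notation of (1), write $\sigma'\succeq\sigma$ if, after both lists are sorted, $(u_{i_j}(\sigma^j))_{j\in[d]}$ is entrywise at least $(u_{i_j}(\sigma^{j-1}))_{j\in[d]}$.

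**Theorem 5.3.** *Let $0<\chi\le1$ be constant. Consider the algorithm that keeps one profile $\sigma$, mutates it into $\sigma'$ as NCP-CoEA does, and accepts $\sigma'$ if $\sigma'\succeq\sigma$. On every singleton congestion game, with arbitrary costs and strategy sets, it reaches a Nash equilibrium within $O(I^3k^2)$ expected payoff evaluations.*

*Proof.* By telescoping, $\Phi'(\sigma')-\Phi'(\sigma)$ is the sum of the ranks of the movers' costs after their moves, minus the corresponding sum before their moves. If $\sigma'\succeq\sigma$, this is at most zero.

Outside a Nash equilibrium, mutation makes a single better response with probability $\Omega(1/(Ik))$. This move is accepted and lowers $\Phi'$ by at least one. By Lemma 3.1, the expected number of iterations is $O(I^3k^2)$. An iteration uses $2d$ evaluations, and the conditional expectation of $d$ is at most $\chi$. □

If all players share one payoff function, the two lists have all but one entry in common. The relation $\succeq$ then simply compares the payoffs of $\sigma'$ and $\sigma$. It therefore accepts the simultaneous moves behind the advantages on the games Path and BranchPath of [9].

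## 6 Conclusion

Fast convergence of every better response sequence does not guarantee fast coevolution, even in singleton congestion games with two strategies per player and affine costs. Hitchhiking can keep both elitist and non-elitist algorithms away from equilibrium for exponential time. Polynomial runtime returns for symmetric games with non-decreasing costs, and for all singleton congestion games under the elitist algorithm with the relation $\succeq$.

Our lower bound is asymptotic, and we have not optimised its small exponent. Superpolynomially large costs are unavoidable for such a bound on NCP-CoEA, since polynomially bounded integer costs give polynomially many levels in Theorem 3.3. We do not settle the runtime of NCP-CoEA on symmetric games with non-monotone costs. It also remains open whether much larger populations or crossover remove the slowdown.
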